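# Hypercubic Buckets of Logarithmic Dimension Need Polynomially Many Tables: A Lower Bound for Data-Independent Dynamic Bucketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** DB-LSH answers approximate nearest neighbor queries with ratio parameter $c$ by storing $n$ points in $L$ tables of dimension $K$ and inspecting one query-centric hypercube per table. Its exponent $\rho^*=\log_nL$ can lie far below the barrier $1/c^2$ for static locality-sensitive hashing. We study how small this exponent can be.

We allow arbitrary data-independent hash functions on Euclidean space of dimension at least $11\ln n$. They may be nonlinear, dependent across coordinates and tables, and different for data and queries. We require the filtering guarantee of DB-LSH at two radii $r$ and $2r$ with proportional bucket widths. One radius suffices if the keys are integers and a bucket consists of adjacent cells.

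For $K=\kappa\ln n$ with $\kappa\ge2$, we prove that $L\ge\frac14n^{\kappa^{-O(c^2)}}$. For $c\ge1.5$, the Gaussian projections of DB-LSH attain the exponent $\kappa^{-\Omega(c^2)}$, so other hash functions can improve only the constant in front of $c^2$. In the same model, the dimension needed with a fixed number $L\ge3$ of tables is $(\ln n)^{1+\Theta(1/c^2)}$.

**Index Terms:** Locality-Sensitive Hashing, Approximate Nearest Neighbor Search, Dynamic Bucketing, Lower Bounds

## I. Introduction

Locality-sensitive hashing (LSH) reduces approximate nearest neighbor (ANN) search to filtering [2], [3]. An index holds $L$ tables, and a query inspects one bucket in each. A point within distance $r$ of the query should appear in some inspected bucket, while few points beyond distance $cr$ should appear in any. If the buckets form a fixed partition, the best possible number of tables in Euclidean space is $n^{1/c^2\pm o(1)}$ [4], [6].

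Tian, Zhao and Zhou [1] escape this bound by using overlapping buckets. Their method, DB-LSH, maps each point to $\mathbb R^K$ by Gaussian projections. Its bucket is a hypercube of width $w_0r$ centered at the image of the query, so one index serves every radius. They obtain $L=n^{\rho^*}$ with $\rho^*\le1/c^\alpha$, where $\alpha$ grows without bound with $w_0$.

Wider buckets need more coordinates. If we write $K=\kappa\ln n$, the choice $c=1.5$, $w_0=4c^2$ in [1] already gives $\kappa\approx370$. The natural question is therefore how small $\rho^*$ can be for a given $\kappa$. In particular, could better hash functions achieve $K=O(\log n)$ with a constant number of tables? Spherical buckets do achieve this (Remark 1).

The difficulty is that the $K$ coordinates need not be independent. Suppose that every coordinate must reject a near pair with some constant probability. If all these rejections could be confined to one event of probability $1/2$, a single table would suffice. A lower bound has to exclude every such design, including discontinuous ones built from lattices, codes or space partitions.

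**Table I. Bounds on the exponent $\log_nL$ of data-independent indexes**

| Buckets | Hash functions | Exponent | Source |
|---|---|---|---|
| Static | Arbitrary | $\ge1/c^2-o(1)$ | [6] |
| Hypercubic | Gaussian, $w_0=4c^2$ | $\le1/c^{4.746}$ | [1] |
| Hypercubic, $K=\kappa\ln n$ | Gaussian | $\le\kappa^{-(c^2-1)/4}+o(1)$ | Construction of [1], Theorem 2(ii) |
| Hypercubic, $K=\kappa\ln n$ | **Arbitrary** (Definition 2) | $\ge\kappa^{-O(c^2)}-o(1)$ | **Theorem 2(i)** |

This paper makes the following contributions. All concern data-independent indexes on $\mathbb R^d$ with $d\ge11\ln n$.

- We prove $L\ge\frac14n^{\kappa^{-O(c^2)}}$ for $\kappa\ge2$ and every hypercubic index that filters at radii $r$ and $2r$ with proportional widths. For $c\ge1.5$, the optimal exponent is therefore $\kappa^{-\Theta(c^2)}$.
- For fixed $c\ge1.5$ and fixed $L\ge3$, we show that the least possible dimension of such an index is $(\ln n)^{1+\Theta(1/c^2)}$.
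- For integer keys with adjacent-cell buckets, we prove the same lower bound at a single radius. This covers pointwise reductions from Euclidean ANN search to orthogonal vectors.

Section II reviews earlier work, and Section III gives the model and two tools. Section IV constructs the objects used in the proof. Section V analyzes them and derives the bounds. Section VI concludes.

## II. Related Work

### A. LSH and Its Lower Bounds

**Static buckets.** Motwani, Naor and Panigrahy [5] proved the first lower bound on the LSH exponent. O'Donnell, Wu and Zhou [6] proved the optimal one, which is the closest predecessor of our result. Later bounds cover data-dependent partitions [9] and time–space trade-offs [10]. These results charge for every cell or list that is read. One hypercubic bucket can span exponentially many cells, so they do not bound the number of window queries.

**Dynamic buckets.** QALSH [7] uses query-centric intervals, SRS [8] uses balls, and DB-LSH [1] uses hypercubes. Each analyzes Gaussian projections. Aumüller et al. [11] use reverse hypercontractivity to show that near pairs cannot entirely avoid an event designed for far pairs. Such an estimate controls one coordinate at a time. We know of no earlier bound that rules out $K=O(\log n)$ and $L=O(1)$ for general hypercubic indexes. The cost of searching one table is a separate question; see [12] for k-d trees.

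### B. Related Techniques

**Disjointness.** Chen and Williams [13] reduce approximate closest pair to $n^\varepsilon$ instances of orthogonal vectors in dimension $O_\varepsilon(\log n)$. Corollary 2 shows that pointwise, data-independent reductions need polynomially many instances. Babai, Frankl and Simon [14] find large rectangles for disjointness under product distributions, and Lemma 3 adapts their idea. Its extension to correlated inputs [15] pays for their mutual information, which is too large for our near pairs.

**Weighted pseudorandom generators.** Lemma 4 is a weighted generator in the sense of Braverman, Cohen and Garg [19]. It combines the expander product of [18], whose analysis is independent of width [20], with error reduction and repeated shortening as in Pyne and Vadhan [21] and Cheng and Wu [22]. We claim no novelty for this lemma, and we prove the form we need. Lemma 6 uses Carne's Chebyshev argument [17]. Our contribution is to combine these tools into a lower bound for all $K$ coordinates at once.

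## III. Preliminaries

### A. Problem Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. All constants hidden by $O(\cdot)$ are absolute.

**Definition 1 ($(K,L)$-index).** A $(K,L)$-index consists of $L$ jointly distributed pairs of random maps $G_i,H_i:\mathbb R^d\to\mathbb R^K$. The maps are Borel in the seed and the point, and their law does not depend on the dataset. A point $o$ is *retrieved* by a query $q$ at width $w$ if $\|G_i(o)-H_i(q)\|_\infty\le w/2$ for some $i$.

**Definition 2 (Valid index).** Fix $n\ge2$ and $c>1$. An index *filters at $(r,w)$ with ratio $c$* if, for all $o,q\in\mathbb R^d$:

1. if $\|o-q\|\le r$, then $o$ is retrieved at width $w$ with probability at least $1/2$;
2. if $\|o-q\|>cr$, then $o$ is retrieved at width $w$ with probability at most $L/n$.

The index is *valid* if at least one of the following holds:

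- **(a)** it filters at both $(r,w)$ and $(2r,2w)$ for some $r,w>0$;
- **(b)** its keys lie in $\mathbb Z^K$ and it filters at $(r,2)$ for some $r>0$.

Conditions 1 and 2 are the estimates behind events E1 and E2 in [1, Lemma 1]. The additional constant $t$ used there only replaces $n$ by $n/t$. DB-LSH satisfies the conditions at $(r,w_0r)$ for every $r$, so it is of type (a).

**Observation 1.** *A valid index with ratio $c$ yields an index of type (b) with ratio $2c$ and the same $K$ and $L$.*

*Proof.* Only type (a) needs an argument. Scale the keys so that $w=2$ and round every coordinate down. For real $a$ and $a'$,
$$|a-a'|\le1\ \Longrightarrow\ |\lfloor a\rfloor-\lfloor a'\rfloor|\le1\ \Longrightarrow\ |a-a'|<2 .$$
Now use condition 1 at $(r,2)$ and condition 2 at $(2r,4)$. ∎

### B. Certificates of Collision

Until Section V-C, fix deterministic Borel maps $G,H:\mathbb R^d\to\mathbb Z^K$. A pair $(x,y)$ *collides* if $\|G(x)-H(y)\|_\infty\le1$. Put $k=2K$ and
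$$f(x)=(G(x),-G(x)),\qquad g(y)=(\mathbf 1+H(y),\mathbf 1-H(y)).$$
The set of *certificates* of the pair is
$$I(x,y)=\{\theta\in\mathbb Z^k: f(x)\le\theta\le g(y)\},$$
where the inequalities are coordinatewise.

The pair collides exactly when $I(x,y)\neq\emptyset$. In that case $I(x,y)$ is a product of integer intervals $I_j=[f_j(x),g_j(y)]$, each with at most three elements. If $\theta$ certifies both $(x,y)$ and $(x',y')$, it also certifies $(x,y')$. We write $\operatorname{dist}$ for $\ell_1$ distance.

### C. Two Tools

For $0\le\beta<1$, let $T_\beta F(u)=\mathbb E_{\zeta\sim\gamma}F(\beta u+\sqrt{1-\beta^2}\,\zeta)$. Borell's reverse hypercontractive inequality [16] states that $\|T_\beta F\|_b\ge\|F\|_a$ for $F\ge0$, $b<a\le1$ and $\beta^2\le(1-a)/(1-b)$. Here $\|F\|_0=\exp\int\ln F\,d\gamma$. The case $b=0$ gives
$$\int\ln(T_\beta\mathbf 1_A)\,d\gamma\ \ge\ \frac{\ln\gamma(A)}{1-\beta^2}.\tag{1}$$

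**Lemma 1.** *Let $U_1,\dots,U_J$ each have law $\gamma$, with any joint law. Let $\zeta_1,\dots,\zeta_J\sim\gamma$ be independent of each other and of the $U_i$. For Borel sets $A_i$,*
$$\Pr\big[\beta U_i+\sqrt{1-\beta^2}\,\zeta_i\in A_i\text{ for all }i\big]\ \ge\ \prod_i\gamma(A_i)^{1/(1-\beta^2)}.$$

*Proof.* The left side equals $\mathbb E\exp\sum_i\ln T_\beta\mathbf 1_{A_i}(U_i)$. Apply Jensen's inequality and (1). ∎

The second tool turns an approximate prediction of a certificate into an exact one. Let $D(Q\|P)$ denote relative entropy.

**Lemma 2.** *Let $P$ and $Q$ be probability measures on a space carrying random variables $X,Y,W$. Let $\theta^0(W)\in\mathbb Z^k$ and $0<\delta\le1/2$. Suppose that under $Q$ the pair $(X,Y)$ collides almost surely and $\mathbb E_Q\operatorname{dist}(\theta^0(W),I(X,Y))\le\delta k$. Then*
$$\mathbb E_P\max_\theta P[\theta\in I(X,Y)\mid W]\ \ge\ \exp\big(-D(Q\|P)-3k\sqrt\delta\big).$$

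*Proof.* The maximum exists because the probabilities sum to at most $3^k$. Call the left side $\pi$, and put
$$\Phi=\sum_{z\in\mathbb Z^k}\delta^{\|z\|_1}\,\mathbf 1[\theta^0(W)+z\in I(X,Y)].$$
Then $\mathbb E_P\Phi\le\pi\big(\frac{1+\delta}{1-\delta}\big)^k$ and $\mathbb E_Q\ln\Phi\ge-\delta k\ln(1/\delta)$. Jensen's inequality gives $\mathbb E_Q\ln\Phi\le D(Q\|P)+\ln\mathbb E_P\Phi$. The claim follows because
$$\delta\ln\frac1\delta+\ln\frac{1+\delta}{1-\delta}\le\frac2e\sqrt\delta+\frac83\delta\le3\sqrt\delta.\qquad∎$$

## IV. Our Method

### A. Overview

Let $\Pi(u)$ be the collision probability of jointly Gaussian $X,Y\sim\gamma$ whose cross-covariance is $u$ times the identity. Fix an integer $N\ge2$ and put $\eta=1/N$ and $\varrho=1-\eta$. Eventually $N=\Theta(c^2)$. Pairs of correlation $\varrho^3$ will then be near, and pairs of correlation $\varrho/2$ will be far. We aim to bound $\Pi(\varrho/2)$ from below in terms of $p=\Pi(\varrho^3)$, which we may assume is positive.

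We write a near pair as a sum of many independent blocks and choose a family of small sets of blocks, called *faces*. We then find a set $\Gamma$ of block configurations in which any two configurations that differ only within a face share a certificate. The logarithmic cost of $\Gamma$ is proportional to the number of faces.

Next we run a random walk inside $\Gamma$ until it has resampled half of the blocks. We show that the starting point still predicts most coordinates of a certificate of the endpoint. Lemma 2 converts this prediction into a collision of a far pair.

The faces must be chosen before $\Gamma$ and its walk are known. Taking all sets of the required size would lose a factor $\log c$ in the exponent. We therefore construct a smaller family that works for every possible walk.

### B. Certificates for Independent Pairs

**Lemma 3.** *Let $X$ and $Y$ be independent and collide with probability $p_0$. For every integer $s\ge4$,*
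$$\max_\theta\Pr[\theta\in I(X,Y)]\ \ge\ p_0^{\,s}e^{-5k/\sqrt s}.$$

*Proof.* Assume $p_0>0$. Under $P$, let $Y$ and $s$ copies $X_1,\dots,X_s$ of $X$ be independent. Let $a(y)=\Pr[(X,y)\text{ collides}]$. Under $Q$, draw $Y$ with density $a(Y)/p_0$ relative to its original law. Then draw the $X_i$ independently, each conditioned to collide with $Y$. Since $\mathbb E_Q[1/a(Y)]\le1/p_0$,
$$D(Q\|P)=\ln\frac1{p_0}+(s-1)\,\mathbb E_Q\ln\frac1{a(Y)}\le s\ln\frac1{p_0}.$$

Let $W=(X_2,\dots,X_s)$ and $\theta^0_j=\max_{i\ge2}f_j(X_i)$. Under $Q$, all the $f_j(X_i)$ lie in $[g_j(Y)-2,g_j(Y)]$. Thus $\theta^0_j$ is within distance 2 of $I_j(X_1,Y)$. It lies outside this interval only if $X_1$ is the unique maximizer of $f_j$, which has probability at most $1/s$ by exchangeability.

Apply Lemma 2 to $(X_1,Y)$ with $\delta=2/s$. Under $P$, this pair is independent of $W$. ∎

### C. Choosing the Faces

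A *contraction* is an operator of norm at most 1 on a Hilbert space. We use the standard existence of expanders [23]: for an absolute constant $D_0$ and every $\Sigma\geq 1$, there is a $D_0$-regular multigraph on $[\Sigma]$ whose nontrivial normalized eigenvalues are at most $1/2$ in absolute value.

**Lemma 4.** *For all integers $\ell,\Sigma\ge1$ and real $\tau\ge0$, there is a signed measure $\lambda$ on $[\Sigma]^\ell$, supported on at most $\Sigma^3e^{O(\ell+\tau)}$ words, with the following property. For all contractions $A_i(x)$ on any Hilbert space, with averages $\bar A_i=\Sigma^{-1}\sum_xA_i(x)$,*
$$\Big\|\sum_{x\in[\Sigma]^\ell}\lambda(x)A_1(x_1)\cdots A_\ell(x_\ell)-\bar A_1\cdots\bar A_\ell\Big\|\le e^{-\tau}.$$

*Proof.* If $\ell\le3$, take the uniform measure. Otherwise let $h=\lfloor\ell/4\rfloor$ and $\beta=\frac14e^{-\tau/h}$. A power of an expander on $[\Sigma]$ has nontrivial eigenvalues at most $\beta$ in absolute value and degree $D=e^{O(1+\tau/h)}$.

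Group the first $4h$ factors into $2h$ adjacent pairs. Let $B_i=\bar A_{2i-1}\bar A_{2i}$, and let $\tilde B_i$ be the average of $A_{2i-1}(x)A_{2i}(y)$ over directed edges $(x,y)$ of this graph. Then $\|B_i-\tilde B_i\|\le\beta$. To see this, take unit vectors $u,v$ and apply the eigenvalue bound to the vector-valued functions $x\mapsto A_{2i-1}(x)^*u$ and $y\mapsto A_{2i}(y)v$.

Substitute $B_i=\tilde B_i+(B_i-\tilde B_i)$ into $\bar A_1\cdots\bar A_\ell$ and expand. Discard the terms containing more than $h$ differences. Their total norm is at most $4^h\beta^{h+1}\le e^{-\tau}/4$. Expanding the remaining differences gives at most $9^h$ products with coefficients $\pm1$. In each product, at least $h$ pairs appear as $\tilde B_i$.

Each $\tilde B_i$ is a single average of contractions over $\Sigma D$ letters. So is each $\bar A_i$, after repeating its letters $D$ times. After padding with identities, each of the products is therefore an instance of the lemma with length $\ell-h$ and alphabet size $\Sigma D$. Every word of this instance determines a word of the original one.

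Approximate each product recursively with parameter $\tau+3h$. The total error is at most
$$\tfrac14e^{-\tau}+9^he^{-\tau-3h}\le e^{-\tau}.$$
No choice in the construction depends on the operators.

Over all rounds, $\sum h\le\ell$, so the error parameter never exceeds $\tau+3\ell$. In each round, $h$ is at least one seventh of the current length. The lengths thus decrease geometrically, and $\sum1/h=O(1)$. The final alphabet has size $\Sigma e^{O(\ell+\tau)}$. There are at most $9^\ell$ final instances, each of length at most 3, which gives the support bound. ∎

Let $m\ge8N$ be an even integer, to be fixed later. Set
$$M=Nm,\qquad T=2M,\qquad \xi=e^{-m/(8N)}=e^{-m^2/(4T)},\qquad \tau=\ln\frac{64\cdot3^mT^2}{\xi}.$$
Then $\xi\le1/e$ and $\tau=O(m)$. Apply Lemma 4 with length $m$, alphabet $[M]$ and this $\tau$.

For each word in the support of $\lambda$, choose an $m$-element subset of $[M]$ containing its letters. Add $N$ more $m$-element sets that partition $[M]$. These sets are the **faces**. Their number is $J=e^{O(m)}$.

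### D. Constructing the Good Set

A *state* is a tuple $\omega=(\omega_1,\dots,\omega_M)$ of blocks $\omega_i=(v_i,v_i',v_i'')\in(\mathbb R^d)^3$. Let $\mu$ be the standard Gaussian measure on states. Put $V=M^{-1/2}\sum_iv_i$, and define $V'$ and $V''$ likewise. A state represents the pair
$$X(\omega)=\sqrt\varrho\,V+\sqrt\eta\,V',\qquad Y(\omega)=\sqrt\varrho\,V+\sqrt\eta\,V''.$$
Write $I(\omega)=I(X(\omega),Y(\omega))$.

**Lemma 5.** *For every integer $s\ge4$, there is a Borel set $\Gamma$ of states with*
$$\ln\frac1{\mu(\Gamma)}\le2J\Big(3s\ln\frac1p+\frac{15k}{\sqrt s}\Big)$$
*such that $I(\omega)\cap I(\omega')\ne\emptyset$ whenever $\omega,\omega'\in\Gamma$ agree outside some face.*

*Proof.* For each face $S$, draw an independent $\zeta_S\sim\gamma$ and put
$$Z_S=M^{-1/2}\sum_{i\notin S}v_i+\sqrt\eta\,\zeta_S.$$
Then $Z_S\sim\gamma$ has correlation $\varrho$ with $V$. The law of $(V,V',V'',Z_S)$ does not depend on $S$.

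*One face.* Given $Z_S=z$, both $X$ and $Y$ have the Gaussian law $\gamma_z$ with mean $\varrho^{3/2}z$ and variance $1-\varrho^3$ per coordinate. Their conditional correlation is
$$u=\frac{\varrho-\varrho^3}{1-\varrho^3}=\frac{\varrho+\varrho^2}{1+\varrho+\varrho^2}\le\frac23.$$

Let $p(z)$ be the collision probability of two independent samples from $\gamma_z$. After averaging over $z$, such samples have correlation $\varrho^3$, so $\mathbb E\,p(Z_S)=p$. Lemma 3 gives $\theta(z)$ with
$$\gamma_z\{f\le\theta(z)\}\cdot\gamma_z\{g\ge\theta(z)\}\ge p(z)^se^{-5k/\sqrt s}.$$
Taking the first maximizer in a fixed enumeration of $\mathbb Z^k$ makes $\theta(\cdot)$ Borel.

After normalizing $\gamma_z$, apply Lemma 1 to these two sets with $U_1=U_2$ and $\beta^2=u$. Averaging over $z$ with Jensen's inequality gives
$$p_*:=\Pr[\theta(Z_S)\in I(\omega)]\ge p^{3s}e^{-15k/\sqrt s}.\tag{2}$$

*All faces.* Define
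$$U_S=\frac{M^{-1/2}\sum_{i\notin S}v_i-\varrho V}{\sqrt{\eta\varrho}}.$$
Each $U_S$ has law $\gamma$. The family $(U_S)$ is jointly Gaussian with $(V,V',V'')$ and uncorrelated with it, hence independent of it. With $\beta^2=\varrho/(1+\varrho)\le1/2$,
$$Z_S=\varrho V+\sqrt{1-\varrho^2}\,\big(\beta U_S+\sqrt{1-\beta^2}\,\zeta_S\big).$$

Condition on $(V,V',V'')$, which determines $I(\omega)$. The event $\theta(Z_S)\in I(\omega)$ then says that the vector in parentheses belongs to a Borel set $E$. This set is the same for all $S$, and $\mathbb E\,\gamma(E)=p_*$. By Lemma 1 and Jensen's inequality, all $J$ events hold with probability at least $\mathbb E\,\gamma(E)^{2J}\ge p_*^{2J}$.

Fix values of the $\zeta_S$ for which the probability over $\omega$ is at least $p_*^{2J}$. Let $\Gamma$ be the set of states satisfying all $J$ events. The bound on $\mu(\Gamma)$ follows from (2). Two states that agree outside $S$ have the same $Z_S$. If both lie in $\Gamma$, they share the certificate $\theta(Z_S)$. ∎

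## V. Theoretical Analysis

### A. Certificates Move Slowly

Let $\nu$ be $\mu$ conditioned on $\Gamma$. Start a walk at $\omega^0\sim\nu$. In each step, choose a uniform block and resample it from its conditional law under $\nu$, given the other blocks.

Let $E_i$ be conditional expectation in $L^2(\nu)$ given all blocks except block $i$. The transition operator $\mathsf P=M^{-1}\sum_iE_i$ is a self-adjoint contraction, and the walk is stationary and reversible.

**Lemma 6.** *For every coordinate $j$ and every $t\ge1$,*
$$\Pr[I_j(\omega^0)\cap I_j(\omega^t)=\emptyset]\le128e^{-m^2/(2t)}+\xi/T^2.$$

*Proof.* For $R\subseteq\mathbb Z$, define
$$A=\{\omega\in\Gamma:I_j(\omega)\subseteq R\},\qquad B=\{\omega\in\Gamma:I_j(\omega)\cap R=\emptyset\}.$$
By Lemma 5, resampling blocks within one face cannot lead from $A$ to $B$. Hence $\langle\mathbf 1_A,E_{x_1}\cdots E_{x_i}\mathbf 1_B\rangle=0$ for every word $x$ in the support of $\lambda$ and every $0\le i\le m$.

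Apply Lemma 4 with the contractions $E_x$ in the first $i$ positions and identities in the others. This gives
$$|\langle\mathbf 1_A,\mathsf P^i\mathbf 1_B\rangle|\le e^{-\tau}\qquad(0\le i\le m).\tag{3}$$

Let $\mathsf C_i$ be the Chebyshev polynomial of degree $i$. It is bounded by 1 on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^i$. If $\Lambda$ is a sum of $t$ independent uniform signs, then $z^t=\mathbb E\,\mathsf C_{|\Lambda|}(z)$, as one checks at $z=\cos\phi$. Using (3) when $|\Lambda|\le m$ and Hoeffding's inequality otherwise, we obtain
$$\Pr[\omega^0\in A,\ \omega^t\in B]=\langle\mathbf 1_A,\mathsf P^t\mathbf 1_B\rangle\le3^me^{-\tau}+2e^{-m^2/(2t)}.$$

Now include each integer in $R$ independently with probability $1/2$. If the two intervals are disjoint, then $\omega^0\in A$ and $\omega^t\in B$ with probability at least $2^{-6}$ over $R$. Multiply the last bound by 64 and substitute the value of $\tau$. ∎

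**Lemma 7.** *There are an absolute constant $A_1$ and a Borel map $\theta^0$ from states to $\mathbb Z^k$ such that*
$$\mathbb E\operatorname{dist}(\theta^0(\omega^0),I(\omega^T))\le A_1k\sqrt\xi.$$

*Proof.* Set $\theta^0=0$ outside $\Gamma$. Fix a coordinate $j$ and write $I_j(\omega^T)=[a,b]$.

Condition on $\omega^0$. Let $\phi(\omega^0)$ be the probability that two independent $T$-step walks from $\omega^0$ end with disjoint $j$-th intervals. Let $y$ be the smallest integer for which $\Pr[b\le y]\ge\Pr[a>y]$ under this conditioning. Then
$$\Pr[a>y]^2\le\Pr[a>y]\Pr[b\le y]\le\phi,$$
$$\Pr[b<y]^2\le\Pr[b\le y-1]\Pr[a>y-1]\le\phi.$$
So $y\notin[a,b]$ with conditional probability at most $2\sqrt\phi$. By reversibility, the two walks together form a stationary walk of length $2T$. Lemma 6 therefore gives $\mathbb E\phi\le129\xi$.

Let $\theta^0_j$ be the point of $I_j(\omega^0)$ nearest to $y$, and let $\Delta$ be its distance to $[a,b]$. If $[a,b]$ contains $y$ and meets $I_j(\omega^0)$, it contains $\theta^0_j$. Thus, unconditionally,
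$$\Pr[\Delta>0]\le2\sqrt{129\xi}+129\xi.$$

For $1\le\ell\le T$, split the walk into $\ell$ nonempty segments of length at most $2T/\ell$. If the intervals at the two ends of every segment meet, then $\Delta\le2\ell$. Lemma 6 gives
$$\Pr[\Delta>2\ell]\le\ell\,(128\xi^\ell+\xi/T^2).$$
Every block lies in a face, so the intervals of consecutive states meet and $\Delta\le2T$ almost surely. Hence
$$\mathbb E\Delta\le2\sum_{\ell=0}^{T}\Pr[\Delta>2\ell]=O(\sqrt\xi).$$
Summing over $j$ proves the lemma. ∎

### B. From Near Pairs to Far Pairs

**Theorem 1.** *For every integer $N\ge2$ and every $0<\varepsilon\le1/2$, there is $C$ with $1\le C\le\varepsilon^{-O(N)}$ for which the following holds. For all $d,K$ and all Borel maps $G,H:\mathbb R^d\to\mathbb Z^K$, with $\varrho=1-1/N$,*
$$\Pi(\varrho/2)\ \ge\ e^{-\varepsilon K}\,\Pi(\varrho^3)^{C}.$$

*Proof.* *Fixing the updates.* The expected number of blocks that the walk never chooses in $T=2M$ steps is at most $Me^{-2}$. So more than half are missed with probability at most $2e^{-2}<1/2$. By Lemma 7 and Markov's inequality, we can fix a sequence of $T$ block indices that contains at least $M/2$ distinct blocks and satisfies
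$$\mathbb E\operatorname{dist}(\theta^0(\omega^0),I(\omega^T))\le\delta k,\qquad\delta=2A_1\sqrt\xi.$$
For this fixed sequence, each $\omega^t$ still has law $\nu$. Our choice of $m$ below ensures $\delta\le1/2$.

*The cost of the walk.* Let $Q$ be the joint law of $\omega^0$ and the $T$ resampled values. Let $P$ be the law under which all of them are independent standard Gaussians. Let $\sigma_t(\omega)$ be the Gaussian measure of the section of $\Gamma$ through $\omega$ along the block updated at step $t$. Then
$$\frac{dQ}{dP}=\frac{\mathbf 1_\Gamma(\omega^0)}{\mu(\Gamma)}\prod_{t=1}^T\frac{\mathbf 1_\Gamma(\omega^t)}{\sigma_t(\omega^t)}.$$
Integrating along that block gives $\mathbb E_\nu[1/\sigma_t]\le1/\mu(\Gamma)$. By Jensen's inequality,
$$D(Q\|P)\le(T+1)\ln\frac1{\mu(\Gamma)}.\tag{4}$$

*A far pair.* Choose exactly $M/2$ of the updated blocks. Let $W$ consist of all the sampled variables except the final values of these blocks. In particular, $W$ includes $\omega^0$. Put $\pi(W)=\max_\theta P[\theta\in I(\omega^T)\mid W]$. Lemma 2 gives
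$$\mathbb E_P\,\pi(W)\ge\exp\big(-D(Q\|P)-3k\sqrt\delta\big).\tag{5}$$

Under $P$, complete $W$ twice independently to final states $\omega$ and $\omega'$. With conditional probability at least $\pi(W)^2$ they share a certificate, and then $(X(\omega),Y(\omega'))$ collides. The two states share $M/2$ Gaussian blocks and are otherwise independent, so this pair has correlation $\varrho/2$. Hence $\Pi(\varrho/2)\ge(\mathbb E_P\,\pi(W))^2$.

*Parameters.* Put $B=4J(T+1)=e^{O(m)}$ and recall that $k=2K$. Combining (4), (5) and Lemma 5 gives
$$\ln\frac1{\Pi(\varrho/2)}\le\Big(12\sqrt\delta+\frac{30B}{\sqrt s}\Big)K+3sB\ln\frac1p.$$
Since $\delta=2A_1e^{-m/(16N)}$, there is an even $m\ge8N$ with $m=O(N\ln(1/\varepsilon))$ and $12\sqrt\delta\le\varepsilon/2$. Take $s=\lceil(60B/\varepsilon)^2\rceil$. The coefficient of $K$ is then at most $\varepsilon$, and $C=3sB\le\varepsilon^{-O(N)}$. ∎

### C. The Bound on the Number of Tables

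**Theorem 2.** *There is an absolute constant $A$ such that the following holds for all $c>1$, $n\ge2$, $d\ge11\ln n$ and $\kappa\ge2$.*

*(i) Every valid $(K,L)$-index with $K\le\kappa\ln n$ satisfies*
$$L\ \ge\ \tfrac14\,n^{\kappa^{-Ac^2}}.$$

*(ii) If $K=\kappa\ln n$ is an integer, then DB-LSH with a suitable $w_0$ is valid with*
$$L=\big\lceil n^{\kappa^{-(c^2-1)/4}}\big\rceil.$$

*Proof.* (i) Apply Observation 1 and choose one table uniformly at random. We obtain random maps $G,H$ into $\mathbb Z^K$. Pairs within distance $r$ collide with probability at least $1/(2L)$. Pairs beyond distance $2cr$ collide with probability at most $L/n$.

Let $N=\lceil96c^2\rceil$. Rescale $\mathbb R^d$ so that $r^2=12d/N$, which gives $(2cr)^2\le d/2$. A Gaussian pair of correlation $u$ has squared distance $2(1-u)\chi_d^2$. Chernoff's bound gives
$$\Pr[\chi_d^2>2d]\le(2/e)^{d/2}\le\frac1n,\qquad\Pr[\chi_d^2\le d/2]\le(\sqrt e/2)^{d/2}\le\frac1n.$$
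We also have $2(1-\varrho^3)\le6/N$ and $2(1-\varrho/2)\ge1$. Averaging over $(G,H)$ therefore gives
$$\mathbb E\,\Pi(\varrho^3)\ge\frac1{4L},\qquad\mathbb E\,\Pi(\varrho/2)\le\frac{L+1}n\le\frac{4L}n.$$

Apply Theorem 1 to each realization with $\varepsilon=1/(2\kappa)$, and use Jensen's inequality. We obtain $4L/n\ge n^{-1/2}(4L)^{-C}$, that is, $4L\ge n^{1/(2C+2)}$. Finally, $2C+2\le(2\kappa)^{O(N)}\le\kappa^{Ac^2}$ for a suitable $A$.

(ii) Let $\Psi(x)$ be the probability that a standard normal variable exceeds $x$ in absolute value. Choose $x$ with $\Psi(x)=1-e^{-1/\kappa}$, and put $w_0=2cx$. At every radius, a far pair collides in one table with probability at most $(1-\Psi(x))^K=1/n$. A near pair collides with probability at least $n^{-\rho^*}$, where
$$\rho^*=\frac{\ln(1-\Psi(cx))}{\ln(1-\Psi(x))}\le\frac{\Psi(cx)}{\Psi(x)}\le e^{-(c^2-1)x^2/2}.$$
The first inequality holds because $-\ln(1-v)/v$ increases with $v$. The second follows by comparing integrands in
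$$\Psi(x)=\sqrt{2/\pi}\int_0^\infty e^{-(x+v)^2/2}\,dv.$$

Since $(x+v)^2/2\le x^2+v^2$, this formula also gives $\Psi(x)\ge e^{-x^2}/\sqrt2$. As $\Psi(x)\le1/\kappa$, we get $e^{-x^2}\le\sqrt2/\kappa\le\kappa^{-1/2}$, and hence $\rho^*\le\kappa^{-(c^2-1)/4}$. With $L$ independent tables, a near point is retrieved with probability at least $1-1/e$, and a far point with probability at most $L/n$. ∎

**Corollary 1.** *Fix $c\ge1.5$ and $L\ge3$. For all sufficiently large $n$ and all $d\ge11\ln n$, the least $K$ for which a valid $(K,L)$-index exists is $(\ln n)^{1+\Theta(1/c^2)}$.*

*Proof.* Part (i) with $\kappa=\max(2,K/\ln n)$ gives $\kappa^{Ac^2}\ge\ln n/\ln(4L)$. For large $n$ this forces $K/\ln n\ge(\ln n)^{1/(2Ac^2)}$. Conversely, part (ii) needs at most $\lceil e\rceil=3$ tables once $\kappa\ge(\ln n)^{4/(c^2-1)}$. ∎

**Corollary 2.** *Let $c,n,d,\kappa$ be as in Theorem 2, and let $K\le\kappa\ln n$. Suppose that data-independent random maps assign sets $S_i(o),S_i'(q)\subseteq[K]$ for $i=1,\dots,L$. Say that $o$ is retrieved if $S_i(o)\cap S_i'(q)=\emptyset$ for some $i$. If conditions 1 and 2 of Definition 2 hold at one radius, then $L\ge\frac14n^{\kappa^{-Ac^2}}$.*

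*Proof.* Take $G_i(o)=\mathbf 1_{S_i(o)}$ and $H_i(q)=-\mathbf 1_{S_i'(q)}$. These keys are within $\ell_\infty$ distance 1 exactly when the sets are disjoint, so the index is of type (b). ∎

**Remark 1.** The lower bound depends on the shape of the bucket. Take $K$ Gaussian projections and a spherical bucket of radius $r\sqrt K$. A near pair collides with probability at least $\Pr[\chi_K^2\le K]\ge1/2$. A far pair collides with probability at most $\Pr[\chi_K^2\le K/c^2]$, which is $e^{-\Omega(K)}$ for $c\ge1.5$. Thus one spherical bucket of dimension $O(\log n)$ does the filtering for which a valid index needs polynomially many hypercubes of that dimension.

**Remark 2.** Theorem 2 counts tables, or equivalently window queries per radius. Its lower bound holds however those queries are implemented. Its upper bound makes no claim about the time that an R\*-tree needs to answer them.

## VI. Conclusion

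For valid data-independent indexes with $d\ge11\ln n$, $\kappa\ge2$ and $c\ge1.5$, the optimal exponent of hypercubic bucketing in dimension $\kappa\ln n$ is $\kappa^{-\Theta(c^2)}$. The projections used by DB-LSH already attain it. Nonlinear, dependent or asymmetric hash functions can change only the constant multiplying $c^2$.

We have not determined that constant, and our bounds do not match as $c\to1$. The proof also leaves open the case of unrestricted real keys that are guaranteed to work at only one radius.

## References

[1] Y. Tian, X. Zhao, and X. Zhou. DB-LSH: Locality-sensitive hashing with query-based dynamic bucketing. *ICDE*, 2022. arXiv:2207.07823.

[2] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

[3] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

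[4] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[5] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. arXiv:cs/0510088.

[6] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). arXiv:0912.0250.

[7] Q. Huang, J. Feng, Y. Zhang, Q. Fang, and W. Ng. Query-aware locality-sensitive hashing for approximate nearest neighbor search. *PVLDB*, 2015.

[8] Y. Sun, W. Wang, J. Qin, Y. Zhang, and X. Lin. SRS: Solving c-approximate nearest neighbor queries in high dimensional Euclidean space with a tiny index. *PVLDB*, 2014.

[9] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. arXiv:1507.04299.

[10] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. arXiv:1608.03580.

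[11] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri. Distance-sensitive hashing. arXiv:1703.07867.

[12] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

[13] L. Chen and R. Williams. An equivalence class for orthogonal vectors. *SODA*, 2019.

[14] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

[15] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. *APPROX/RANDOM*, 2015.

[16] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

[17] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

[18] R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. *STOC*, 1994.

[19] M. Braverman, G. Cohen, and S. Garg. Hitting sets with near-optimal error for read-once branching programs. *STOC*, 2018.

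[20] W. Hoza, E. Pyne, and S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. *ITCS*, 2021.

[21] E. Pyne and S. Vadhan. Pseudodistributions that beat all pseudorandom generators. *CCC*, 2021.

[22] K. Cheng and R. Wu. Weighted pseudorandom generators for read-once branching programs via weighted pseudorandom reductions. Preprint, 2025.

[23] S. Vadhan. Pseudorandomness, Chapter 4. *Foundations and Trends in Theoretical Computer Science*, 7, 2012.
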